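\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Fl}{Fl}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\oP}{\overline P}
\newcommand{\norm}[1]{\lVert #1\rVert_\pi}
\newcommand{\inner}[2]{\langle #1,#2\rangle_\pi}
\newcommand{\Fpi}[1]{\lVert #1\rVert_{F,\pi}}
\newcommand{\Dphi}{\mathcal D_\phi^\pi}
\newcommand{\tmix}{t_{\mathrm{mix}}}
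\newcommand{\tces}{t_{\mathrm{Ces}}}

\title{Worst-case Gibbs averaging of non-reversible finite Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how slow the Gibbs average $GPG$ of an irreducible finite Markov chain $P$ can be as the partition defining $G$ varies. Let $\gamma$ be the spectral gap of the additive reversibilization $S=(P+P^*)/2$. Every projection chain of $P$ with at least two states has gap at least $\gamma$. We prove that one of them has a real eigenvalue in $[1-2\gamma,1-\gamma]$, and that the factor two is optimal. Thus every chain, however much it gains from non-reversibility, is a lift of a chain whose gap is at most twice that of $S$. Analogous factor-two comparisons hold for the quadratic form that governs the asymptotic variance of an observable and for its continuous-time cumulant generating function, with partitions that depend on the observable. We then give an exact variational formula for the maximum, over all partitions, of the hitting time of large sets. It determines up to universal constants the worst Ces\`aro mixing time of $GPG$ and, for lazy reversible $P$, the worst total variation mixing time. Finally, suppose that the stationary distribution is uniform up to a factor $1/\delta$, and that transitions of probability at least $\delta$ connect every state to at least two others, directly or through other states. Then blocks of size at most two already force a mixing time of at least $c_\delta/\gamma$.
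\end{abstract}

\section{Introduction}\label{sec:introduction}

Let $P$ be an irreducible transition matrix on a finite set $\X$, with stationary distribution $\pi$. A partition $\cO$ of $\X$ defines a Gibbs kernel $G$, which replaces the current state by a sample from $\pi$ restricted to its block. The averaged kernel $GPG$ is again $\pi$-stationary, and its block labels form the projection chain $\oP$. In the terminology of \citet{ChenLovaszPak1999}, $P$ is a lift of $\oP$. We write $S:=(P+P^*)/2$ for the additive reversibilization of $P$, and $\gamma$ for the spectral gap of $S$.

Two questions concern us. If $P$ owes its speed to non-reversibility, how much of that speed is certain to survive averaging? For a given baseline, reversible or not, what is the mixing time of $GPG$ under the least favorable partition? The answers describe the guarantees available when the partition is supplied by a symmetry, or is selected by a criterion that ignores the entries of $P$.

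Averaged kernels are developed in \citet{ChoiWang2025,ChoiLimWang2025}, and partition selection is studied in \citet{LimChoi2026,ChoiWangSpectral2026}. Our starting point is the work of \citet{ChoiWangBregman2026}. They show that one step of $GPG$ is at least as close to stationarity as one step of $P$, for every stationary baseline and every divergence in a Bregman family. For reversible ergodic baselines they extend this to all times in the weighted Frobenius norm. They also maximize the one-step divergence over baselines for a fixed partition. Here the baseline is fixed, the maximum is over partitions, and the chain runs for many steps.

Non-reversibility is a second source of acceleration. A process is no worse than its reversibilization in spectral gap, asymptotic variance or large deviations; see \citet{HwangEtAl2005,ReyBelletSpiliopoulos2015,Bierkens2016}. The lifted chain of \citet{DiaconisHolmesNeal2000} replaces a diffusive mixing time by its square root, and \citet{ChenLovaszPak1999} show that, up to a logarithmic factor, lifting can do no more. These constructions begin with a slow chain and build a fast one above it, so a harmful partition is part of their design. For a chain that is not presented as a lift, it is not apparent that such a partition exists. The only general bound we know comes from Cheeger's inequality \citep{LawlerSokal1988,SinclairJerrum1989}, which gives a two-block projection chain with gap at most $2\sqrt{2\gamma}$. That bound loses exactly the square root that non-reversibility is meant to gain.

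The second question is nontrivial even under reversibility. \citet[Open Problem~4.45]{AldousFill2002} asked whether lumping states can increase the total variation mixing time by more than a constant factor. \citet[Theorem~3(c)]{HermonPeres2018} showed that it can, by constructing graphs on which the increase is logarithmic in the number of states. Their example does not determine the worst lumping of a given chain.

We prove the following results. Irreducibility is the only standing assumption.
\begin{itemize}[leftmargin=*]
\item \textbf{The worst spectral gap.}
With the minimum taken over partitions into at least two blocks,
\[
\gamma\le\min_{\cO}\gap(\oP)\le2\gamma .
\]
The upper bound is witnessed by a real eigenvalue, and the constant $2$ cannot be lowered. Consequently, if $P$ is ergodic and its absolute spectral gap exceeds $2\gamma$, then some $GPG$ is farther from stationarity than $P$ at all large times. This holds in the Frobenius norm, in relative entropy, and for every Bregman generator that is twice continuously differentiable near $1$ with positive second derivative there.

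\item \textbf{Variance and large deviations.}
For each centered observable $f$, the largest value of $\inner{Gf}{(I-GPG)^{-1}Gf}$ lies between one half of $\inner{f}{(I-S)^{-1}f}$ and the whole of it. A corresponding comparison holds for cumulant generating functions in continuous time.

\item \textbf{An exact formula for the worst hitting time.}
Let $H$ denote the maximal expected hitting time of sets of stationary mass at least $1/2$. We show that $\max_{\cO}H(\oP)$ equals an explicit variational quantity $W(P)$, and that $W(P)\ge H(S)/2$. Up to universal constants, $W(P)$ is the worst Ces\`aro mixing time of $GPG$. For lazy reversible $P$ it is also the worst total variation mixing time, which answers the question of Aldous and Fill for each chain separately.

\item \textbf{Blocks of size two.}
Suppose that $\min\pi\ge\delta\max\pi$, and that the graph of transitions of probability at least $\delta$ has no component with fewer than three states. Then the variance comparison holds for blocks of size at most two, with a constant $c_\delta$ in place of $1/2$. Some such partition has Frobenius and total variation mixing times at least $c_\delta/\gamma$.
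\end{itemize}

The bounds saying that no projection chain is worse than $S$ in gap, variance or cumulants follow from the standard arguments cited above. Our contribution is the converse direction. It rests on the fact that $\inner{h}{(I-P)u}$ is nonnegative whenever $h$ and $u$ are monotone in a common ordering of the states. We solve a complementarity problem in the cone of such functions. The solution has flat pieces, these pieces are the blocks of the partition, and the solution satisfies the equation of the resulting projection chain exactly.

All of these are worst-case statements, and the partition depends on the criterion. They do not say that a particular partition is harmful. For the Frobenius mixing time of a lazy baseline, we locate the worst case between $1/(4\gamma)$ and twice the Frobenius mixing time of $S$, and we do not determine its order within that range.

Section~\ref{sec:preliminaries} fixes notation, and Section~\ref{sec:monotone} constructs the monotone solutions. The comparisons with $S$ are in Section~\ref{sec:comparison}, and the hitting-time formula is in Section~\ref{sec:hitting}. Section~\ref{sec:pairs} treats blocks of size two. Section~\ref{sec:example} contains an example showing sharpness.

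\section{Preliminaries}\label{sec:preliminaries}

Throughout, $|\X|\ge2$ and $P$ is irreducible. Put $\pi(f):=\sum_x\pi(x)f(x)$, $\inner fg:=\pi(fg)$, and $\ell_0^2(\pi):=\{f:\pi(f)=0\}$. A star denotes the adjoint for this inner product. The kernel $\Pi$ has all rows equal to $\pi$, and $\Fpi A^2:=\Tr(A^*A)$. A kernel is \emph{lazy} if its diagonal entries are at least $1/2$, and \emph{ergodic} if it is irreducible and aperiodic. We write $a\asymp b$ when $a/b$ lies between two positive universal constants.

\subsection{Bilinear forms}

Let $Q(x,y):=\pi(x)P(x,y)$, and write $Q(A,A')$ for its sum over $A\times A'$. Define
\[
\cB(h,u):=\inner{h}{(I-P)u},\qquad
\cE(h,u):=\frac{\cB(h,u)+\cB(u,h)}2=\inner{h}{(I-S)u}.
\]
Both forms vanish when either argument is constant. On the diagonal,
\[
\cE(h):=\cE(h,h)=\cB(h,h)=\frac12\sum_{x,y}Q(x,y)\bigl(h(x)-h(y)\bigr)^2,
\]
which is positive unless $h$ is constant. The spectral gap of $S$ is
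\[
\gamma:=\min\{\cE(h):h\in\ell_0^2(\pi),\ \norm h=1\}.
\]
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\norm{(I-P)h}^2\le2\cE(h),\qquad
\norm{(I-P^*)h}^2\le2\cE(h),\qquad
\cE(h)\le2\norm h^2.
\end{equation}

\subsection{Partitions and projection chains}

For a partition $\cO=(\cO_i)_{i=1}^k$ into nonempty blocks, let $V_{\cO}$ be the space of functions constant on each block. The Gibbs kernel $G$ is the orthogonal projection onto $V_{\cO}$. The projection chain
\[
\oP(i,j):=Q(\cO_i,\cO_j)/\pi(\cO_i)
\]
is irreducible, with stationary distribution $(\pi(\cO_i))_i$. It inherits aperiodicity, laziness and reversibility from $P$. We identify $V_{\cO}$ with the functions on blocks. Then $GPG$ acts as $\oP$ on $V_{\cO}$ and as zero on its orthogonal complement. For $t\ge1$,
\begin{equation}\label{eq:lift}
(GPG)^t(x,y)=\oP^{\,t}(i,j)\,\frac{\pi(y)}{\pi(\cO_j)},
\qquad x\in\cO_i,\ y\in\cO_j;
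\end{equation}
see \citet[Proposition~3.3]{ChoiWangBregman2026}. For $u\in V_{\cO}$ and any $f$,
\begin{equation}\label{eq:galerkin}
(I-GPG)u=Gf
\quad\Longleftrightarrow\quad
\cB(h,u)=\inner hf\ \text{ for all }h\in V_{\cO}.
\end{equation}

\subsection{Measures of convergence}

For $k\ge2$, let $\gap(\oP)$ be the minimum of $1-\operatorname{Re}\lambda$ over the eigenvalues $\lambda\ne1$ of $\oP$. For an irreducible $\pi$-stationary kernel $K$ and $f\in\ell_0^2(\pi)$, put
\[
v(f,K):=\inner{f}{(I-K)^{-1}f},
\]
with the inverse taken on $\ell_0^2(\pi)$. The asymptotic variance of the empirical mean of $f$ is $\sigma^2(f,K)=2v(f,K)-\norm f^2$. We abbreviate $v_{\cO}(f):=v(Gf,GPG)$. If $u\in V_{\cO}$ satisfies \eqref{eq:galerkin}, then
\begin{equation}\label{eq:variance-energy}
v_{\cO}(f)=\inner fu=\cE(u),
\qquad
v(f,GPG)=v_{\cO}(f)+\norm{f-Gf}^2.
\end{equation}

Let $\tmix(K)$, $\tces(K)$ and $t_F(K)$ be the first integers $t\ge1$ at which, respectively,
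\[
\max_x\lVert K^t(x,\cdot)-\pi\rVert_{\mathrm{TV}},\qquad
\max_x\Bigl\lVert\frac1t\sum_{s=1}^tK^s(x,\cdot)-\pi\Bigr\rVert_{\mathrm{TV}},\qquad
\Fpi{K^t-\Pi}^2
\]
is at most $1/4$. The value is $\infty$ if there is no such integer. By \eqref{eq:lift}, each of these times is the same for $GPG$ and $\oP$.

Let $H(K)$ be the largest expected time for $K$ to leave a set of stationary mass at most $1/2$, maximized over the set and the initial state. It is zero for a one-state chain. From any state, the chain is outside such a set after $\tmix(K)$ steps with probability at least $1/4$. Hence
\begin{equation}\label{eq:H-tmix}
H(K)\le4\,\tmix(K).
\end{equation}
The following result is from \citet[Theorem~1.1 and Sections~6--7]{PeresSousi2015}; see also \citet{Oliveira2012}. The threshold $1/2$ is covered by \citet{GriffithsEtAl2014}.

\begin{prop}[Mixing and hitting]\label{prop:hitting}
If $K$ is irreducible on at least two states, then $\tces(K)\asymp H(K)$. If $K$ is also lazy and reversible, then $\tmix(K)\asymp H(K)$.
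\end{prop}

\section{Monotone solutions}\label{sec:monotone}

Given $g:\X\to\R$, let $A_1\subsetneq\cdots\subsetneq A_m$ be the nonempty proper subsets of $\X$ of the form $\{g>s\}$. The nondecreasing functions of $g$ form the cone
\[
\cK(g):=\Bigl\{c+\sum_{i=1}^mb_i\one_{A_i}:c\in\R,\ b_i\ge0\Bigr\}.
\]
The function $g$ itself belongs to this cone, with all $b_i$ positive.

\begin{lemma}[Positivity on the cone]\label{lem:sign}
For $h,u\in\cK(g)$, we have $0\le\cB(h,u)\le2\cE(h,u)$.
\end{lemma}

\begin{proof}
For $A\subseteq A'$, stationarity gives
\begin{align*}
\cB(\one_A,\one_{A'})&=\pi(A)-Q(A,A')=Q(A,\X\setminus A')\ge0,\\
\cB(\one_{A'},\one_A)&=\pi(A)-Q(A',A)=Q(\X\setminus A',A)\ge0.
\end{align*}
By bilinearity, $\cB(h,u)$ and $\cB(u,h)$ are nonnegative. Their sum is $2\cE(h,u)$.
\end{proof}

The next lemma is classical. Part (a) is the linear complementarity problem for a positive definite matrix \citep{CottlePangStone1992}, and part (b) is an eigenvalue complementarity problem of the kind studied by \citet{Seeger1999}. Inequalities between vectors are coordinatewise.

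\begin{lemma}[Complementarity]\label{lem:lcp}
Let $M$ be a real square matrix, not necessarily symmetric, with $b^\top Mb>0$ for all $b\ne0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every vector $w$ there is a unique $b\ge0$ such that $Mb\ge w$, with equality in each coordinate where $b_i>0$.
\item If $C$ is a matrix of the same size with positive entries, there are $\theta>0$ and a nonzero $b\ge0$ such that $Mb\ge\theta Cb$, with equality in each coordinate where $b_i>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any $\eta>0$, the conditions in (a) are equivalent to $b=(b-\eta(Mb-w))_+$. For small $\eta$, the Euclidean operator norm of $I-\eta M$ is less than one, so the right side is a contraction in $b$. It has a unique fixed point $T(w)$, which depends continuously on $w$.

If $b$ is a probability vector, then $Cb$ has positive coordinates, and so $T(Cb)\ne0$. By Brouwer's theorem, the map $b\mapsto T(Cb)/\lVert T(Cb)\rVert_1$ has a fixed point. At this point $T(Cb)=b/\theta$ for some $\theta>0$, which proves (b).
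\end{proof}

\begin{prop}[Exact solutions on a projection chain]\label{prop:monotone}
Let $g$ be nonconstant.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $f\in\ell_0^2(\pi)$ there is $u\in\cK(g)\cap\ell_0^2(\pi)$ such that, if $\cO$ is the partition into level sets of $u$, then
\begin{equation}\label{eq:monotone}
(I-GPG)u=Gf
\qquad\text{and}\qquad
\inner gf\le2\cE(g,u).
\end{equation}
\item There are $\theta>0$ and $u\in\cK(g)\cap\ell_0^2(\pi)$ with $\inner gu>0$ such that \eqref{eq:monotone} holds with $f=\theta u$, again for the partition into level sets of $u$.
\end{enumerate}
\end{prop}

\begin{proof}
Define
\begin{equation}\label{eq:M}
M_{ij}:=\cB(\one_{A_i},\one_{A_j}),\qquad 1\le i,j\le m.
\end{equation}
For $b\ne0$, the function $\sum_ib_i\one_{A_i}$ is nonconstant, so $b^\top Mb=\cE(\sum_ib_i\one_{A_i})>0$.

For (a), apply Lemma~\ref{lem:lcp}(a) with $w_i:=\inner{\one_{A_i}}{f}$, and set $u:=\sum_ib_i(\one_{A_i}-\pi(A_i))$. Then
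\begin{equation}\label{eq:complementarity}
\cB(\one_{A_i},u)\ge\inner{\one_{A_i}}{f}\quad\text{for all }i,
\qquad\text{with equality if }b_i>0.
\end{equation}
Both sides vanish if $\one_{A_i}$ is replaced by a constant. The space $V_{\cO}$ is spanned by the constants and the indicators $\one_{A_i}$ with $b_i>0$. Thus the equalities in \eqref{eq:complementarity} and the equivalence \eqref{eq:galerkin} give $(I-GPG)u=Gf$. Since $g\in\cK(g)$, the inequalities in \eqref{eq:complementarity} give $\inner gf\le\cB(g,u)$, and Lemma~\ref{lem:sign} completes the proof of (a).

For (b), let $C_{ij}:=\pi(A_i\cap A_j)-\pi(A_i)\pi(A_j)$. These entries are positive because the sets are nested, nonempty and proper. Take $\theta$ and $b$ from Lemma~\ref{lem:lcp}(b), and define $u$ as before. Since $(Cb)_i=\inner{\one_{A_i}}{u}$, the relations \eqref{eq:complementarity} hold with $f=\theta u$, and \eqref{eq:monotone} follows as above. Finally, $\inner gu$ is a positive combination of the positive numbers $(Cb)_i$.
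\end{proof}

\section{Comparison with the reversibilization}\label{sec:comparison}

\subsection{The spectral gap}

\begin{theorem}[Worst spectral gap]\label{thm:gap}
Every partition with at least two blocks satisfies $\gap(\oP)\ge\gamma$. There is a partition for which $\oP$ has a real eigenvalue $1-\theta$ with
\[
\gamma\le\theta\le2\gamma.
\]
Its blocks can be taken to be intervals in the ordering of $\X$ by any given eigenfunction of $I-S$ with eigenvalue $\gamma$.
\end{theorem}

\begin{proof}
Let $z$ be a complex block-constant eigenfunction of $GPG$ with eigenvalue $\lambda\ne1$. Then $\pi(z)=0$, and
\[
(1-\operatorname{Re}\lambda)\,\pi(|z|^2)
=\cE(\operatorname{Re}z)+\cE(\operatorname{Im}z)\ge\gamma\,\pi(|z|^2).
\]
This proves the first assertion.

Now let $g\ne0$ satisfy $(I-S)g=\gamma g$, and apply Proposition~\ref{prop:monotone}(b). Since $Gu=u$, we obtain $GPGu=(1-\theta)u$. Moreover,
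\[
\theta\inner gu\le2\cE(g,u)=2\gamma\inner gu,
\]
and $\inner gu>0$. Hence $\theta\le2\gamma$. The first assertion gives $\theta\ge\gamma$. The blocks are intervals because $u$ is a nondecreasing function of $g$.
\end{proof}

Section~\ref{sec:example} shows that the factor $2$ is optimal. To illustrate the theorem, let $P$ be any irreducible doubly stochastic nearest-neighbor chain on an $n\times n$ torus. A slowly varying test function gives $\gamma=O(n^{-2})$. Whatever flow is used to speed up $P$, and whether or not that flow has any symmetry, some projection chain has a real eigenvalue within $O(n^{-2})$ of $1$ and distinct from it.

\subsection{Frobenius and Bregman distances}

\begin{corollary}[Frobenius distance at every time]\label{cor:frobenius}
For the partition in Theorem~\ref{thm:gap} and every $t\ge1$,
\begin{equation}\label{eq:F-lower}
\Fpi{(GPG)^t-\Pi}^2\ge\max\{1-2\gamma,0\}^{2t}.
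\end{equation}
If $P$ is lazy, then every partition satisfies $\Fpi{(GPG)^t-\Pi}^2\le\Tr(S^t)-1$ for all $t\ge1$, and
\[
\frac1{4\gamma}\le\max_{\cO}t_F(GPG)\le2\,t_F(S).
\]
\end{corollary}

\begin{proof}
The Frobenius norm dominates the spectral radius, which gives \eqref{eq:F-lower}. The right side of \eqref{eq:F-lower} exceeds $1/4$ when $1\le t<1/(4\gamma)$, by Bernoulli's inequality.

Write $s_j(A)$ for the singular values of $A$ on $\ell^2(\pi)$. H\"older's inequality for Schatten norms gives $\Fpi{A^t}^2\le\sum_js_j(A)^{2t}$. As in \citet[Theorem~4.1]{ChoiWangBregman2026}, compression gives $s_j(G(P-\Pi)G)\le s_j(P-\Pi)$. If $P$ is lazy, applying \eqref{eq:jensen} to the kernel $2P-I$ yields $\norm{(I-P)h}^2\le\cE(h)$. Hence
\[
\norm{Ph}^2=\norm h^2-2\cE(h)+\norm{(I-P)h}^2\le\inner{h}{Sh}.
\]
It follows that $s_j(P-\Pi)^2$ is at most the $j$th largest eigenvalue of $S-\Pi$. Summing the $t$th powers proves the upper bound on the distance. At $t=2t_F(S)$, this bound equals $\Fpi{S^{t_F(S)}-\Pi}^2\le1/4$.
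\end{proof}

For a convex continuous $\phi:[0,\infty)\to\R$ that is continuously differentiable on $(0,\infty)$, the Bregman divergence from stationarity of \citet{ChoiWangBregman2026} is
\[
\Dphi(K\|\Pi):=\sum_{x,y}\pi(x)\pi(y)\,B_\phi\!\left(\frac{K(x,y)}{\pi(y)}\right),
\qquad B_\phi(r):=\phi(r)-\phi(1)-\phi'(1)(r-1).
\]
Averaging never increases this divergence at time one. The next result shows that the ordering is eventually reversed, for a suitable partition, whenever non-reversibility gains more than a factor two.

\begin{corollary}[Reversal at large times]\label{cor:bregman}
Let $P$ be ergodic, let $\varrho$ be the spectral radius of $P-\Pi$, and suppose that $1-\varrho>2\gamma$. For the partition in Theorem~\ref{thm:gap}, and every generator $\phi$ that is twice continuously differentiable near $1$ with $\phi''(1)>0$,
\[
\Dphi\bigl((GPG)^t\|\Pi\bigr)>\Dphi(P^t\|\Pi)
\qquad\text{for all sufficiently large }t.
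\]
\end{corollary}

\begin{proof}
Both kernels are ergodic, so their transition densities converge uniformly to $1$. By Taylor's theorem, for large $t$ each divergence lies between $\phi''(1)/4$ and $\phi''(1)$ times the corresponding squared Frobenius distance. We have $\Fpi{P^t-\Pi}^{1/t}\to\varrho<1-2\gamma$, so the conclusion follows from \eqref{eq:F-lower}.
\end{proof}

\subsection{Asymptotic variance and cumulants}

\begin{theorem}[Worst variance]\label{thm:variance}
For every $f\in\ell_0^2(\pi)$,
\begin{equation}\label{eq:variance}
\tfrac12\,v(f,S)\le\max_{\cO}v_{\cO}(f)\le v(f,S).
\end{equation}
Consequently,
\[
\tfrac12\sigma^2(f,S)-\tfrac12\norm f^2
\le\max_{\cO}\sigma^2(f,GPG)
\le\sigma^2(f,S)+2\norm f^2.
\]
\end{theorem}

\begin{proof}
Assume $f\ne0$, and put $g:=(I-S)^{-1}f$. Then $\cE(g)=\inner gf=v(f,S)$ and $\inner fh=\cE(g,h)$ for every $h$. By the Cauchy--Schwarz inequality,
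\begin{equation}\label{eq:dual-norm}
|\inner fh|\le\sqrt{v(f,S)\,\cE(h)}.
\end{equation}
Taking $h=u$ in \eqref{eq:dual-norm} and using \eqref{eq:variance-energy} gives $v_{\cO}(f)\le v(f,S)$ for every partition. For the partition and function $u$ of Proposition~\ref{prop:monotone}(a),
\[
v(f,S)=\inner gf\le2\cE(g,u)=2\inner fu=2v_{\cO}(f).
\]
This proves \eqref{eq:variance}. The last assertion follows from \eqref{eq:variance-energy} and $0\le\norm{f-Gf}^2\le\norm f^2$.
\end{proof}

For $f:\X\to\R$, let $\Lambda_{\cO}(f)$ be the Perron eigenvalue of $\oP-I+\operatorname{diag}(Gf)$, viewed as a matrix on the blocks. It equals $\lim_{t\to\infty}t^{-1}\log\mathbb E\exp\int_0^tGf(Y_s)\,ds$ for the continuous-time projection chain $Y$. The corresponding quantity for $S$ is
\[
\Lambda_S(f):=\max_{\norm h=1}\bigl\{\inner{h}{fh}-\cE(h)\bigr\}.
\]
Note that $2\Lambda_S(f/2)$ is the same quantity for the reversibilization run at twice its speed.

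\begin{theorem}[Worst cumulant generating function]\label{thm:cumulant}
For every $f:\X\to\R$,
\[
2\Lambda_S(f/2)\le\max_{\cO}\Lambda_{\cO}(f)\le\Lambda_S(f).
\]
\end{theorem}

\begin{proof}
A Perron eigenfunction $u\in V_{\cO}$ with $\norm u=1$ satisfies $\Lambda_{\cO}(f)=\inner{u}{fu}-\cE(u)$, which gives the upper bound.

For the lower bound, let $g>0$ be the Perron eigenfunction of $S-I+\operatorname{diag}(f/2)$. Then, for every $u$,
\begin{equation}\label{eq:tilted}
2\cE(g,u)=\inner{g}{fu}-2\Lambda_S(f/2)\inner gu.
\end{equation}
Adjoin $A_{m+1}:=\X$ to the sets associated with $g$, and fix $\alpha>\max f$. Apply Lemma~\ref{lem:lcp}(b) to
\[
M_{ij}:=\cB(\one_{A_i},\one_{A_j})+\inner{\one_{A_i}}{(\alpha-f)\one_{A_j}},
\qquad C_{ij}:=\pi(A_i\cap A_j).
\]
This $M$ is positive definite because $\alpha-f>0$ and the indicators are linearly independent. Put $u:=\sum_{i=1}^{m+1}b_i\one_{A_i}$, and let $\cO$ be its partition into level sets.

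The indicators with $b_i>0$ span the functions in $V_{\cO}$ that vanish on $\{u=0\}$. The equalities in Lemma~\ref{lem:lcp}(b) therefore give
\[
\bigl(\oP-I+\operatorname{diag}(Gf)\bigr)u=(\alpha-\theta)u
\]
on every block where $u>0$. On a block where $u=0$, the left side is nonnegative and the right side is zero. Pairing with the positive left Perron vector yields $\Lambda_{\cO}(f)\ge\alpha-\theta$.

Since $g$ is a positive combination of $\one_{A_1},\ldots,\one_{A_{m+1}}$, the inequalities $Mb\ge\theta Cb$, Lemma~\ref{lem:sign} and \eqref{eq:tilted} give
\[
\theta\inner gu\le\cB(g,u)+\inner{g}{(\alpha-f)u}
\le\bigl(\alpha-2\Lambda_S(f/2)\bigr)\inner gu.
\]
As $\inner gu>0$, we conclude that $\alpha-\theta\ge2\Lambda_S(f/2)$.
\end{proof}

\section{An exact formula for the worst hitting time}\label{sec:hitting}

Call $g:\X\to[0,\infty)$ \emph{admissible} if $0<\pi(g>0)\le1/2$. For $s\ge0$ and $A:=\{g>s\}$, the identity $Q(A,A^c)=Q(A^c,A)$ gives
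\begin{equation}\label{eq:flux}
\cB(g,\one_A)
=\sum_{x\in A,\,y\notin A}
\Bigl[Q(x,y)\bigl(g(x)-s\bigr)+Q(y,x)\bigl(s-g(y)\bigr)\Bigr].
\end{equation}
Every term is nonnegative. For reversible $P$, the bracket is $Q(x,y)(g(x)-g(y))$, so \eqref{eq:flux} is the electrical current across the level $s$. In general we define
\[
\Fl_P(g):=\max_{s\ge0}\cB\bigl(g,\one_{\{g>s\}}\bigr),
\qquad
W(P):=\sup_{g\text{ admissible}}\frac{\pi(g)}{\Fl_P(g)}.
\]
The denominator is positive, since the integral of \eqref{eq:flux} over $s\ge0$ is $\cE(g)$.

\begin{theorem}[Worst hitting time]\label{thm:hitting}
For every irreducible $P$,
\[
\max_{\cO}H(\oP)=W(P).
\]
\end{theorem}

\begin{proof}
Fix a partition, a union of blocks $D$ with $\pi(D)\le1/2$, and $x\in D$. Start the projection chain $Y$ at the block of $x$, and let $\tau$ be its exit time from $D$. Let $g(y)$ be the expected number of visits to the block of $y$ before time $\tau$, divided by the mass of that block. Then $g\in V_{\cO}$ is admissible and $\pi(g)=\mathbb E\tau$. If $h\in V_{\cO}$ vanishes outside $D$, then
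\[
\cB(g,h)=\mathbb E\sum_{t<\tau}(h-\oP h)(Y_t)=h(x).
\]
Taking $h=\one_{\{g>s\}}$ shows that $\Fl_P(g)\le1$. Hence $H(\oP)\le W(P)$.

Conversely, let $g$ be admissible. Since $\min g=0$, we can write $g=\sum_ia_i\one_{A_i}$ with $a_i>0$ and the sets $A_i$ of Section~\ref{sec:monotone}. Apply Lemma~\ref{lem:lcp}(a) to the matrix \eqref{eq:M} with $w_i:=\pi(A_i)>0$. The solution $b$ is nonzero. Put $u:=\sum_ib_i\one_{A_i}$, let $\cO$ be its partition into level sets, and let $D:=\{u>0\}$. Then $\pi(D)\le1/2$.

The indicators with $b_i>0$ span the functions in $V_{\cO}$ that vanish outside $D$. Thus $\cB(h,u)=\pi(h)$ for all these functions, which says that $(I-\oP)u=1$ on $D$. As $u$ vanishes outside $D$, it is the expected exit time of the projection chain from $D$. In particular, $\sum_ib_i=\max u\le H(\oP)$. Using $Mb\ge w$, we obtain
\[
\pi(g)=a^\top w\le a^\top Mb
=\sum_ib_i\,\cB(g,\one_{A_i})
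\le\Fl_P(g)\,H(\oP).
\]
Taking the supremum over $g$ completes the proof.
\end{proof}

\begin{corollary}[Worst mixing time]\label{cor:mixing}
For every irreducible $P$, we have $\max_{\cO}\tces(GPG)\asymp W(P)$. If $P$ is also lazy and reversible, then $\max_{\cO}\tmix(GPG)\asymp W(P)$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:hitting} with Proposition~\ref{prop:hitting} and \eqref{eq:lift}. The one-block partition has both mixing times equal to $1$, and $W(P)\ge H(P)\ge1$.
\end{proof}

The next corollary shows that averaging can restore the full total variation mixing time of the reversibilization, which may be much larger than $1/\gamma$.

\begin{corollary}[Comparison of kernels]\label{cor:comparison}
For every irreducible $P$,
\[
W(P)\ge\tfrac12W(S)\ge\tfrac12H(S).
\]
In particular, some partition satisfies $\tmix(GPG)\ge c\,\tmix((I+S)/2)$ for a universal $c>0$. Moreover, if $P'$ is $\pi$-stationary and $P'(x,y)\ge\alpha P(x,y)$ for all $x\ne y$ and some $\alpha>0$, then $W(P')\le W(P)/\alpha$.
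\end{corollary}

\begin{proof}
Lemma~\ref{lem:sign} gives $\Fl_P(g)\le2\Fl_S(g)$, and hence $W(P)\ge W(S)/2$. Theorem~\ref{thm:hitting} for $S$ and the singleton partition gives $W(S)\ge H(S)$. The mixing-time bound follows from \eqref{eq:H-tmix} and Proposition~\ref{prop:hitting}, since $H((I+S)/2)=2H(S)$. Finally, \eqref{eq:flux} shows that $\Fl_{P'}(g)\ge\alpha\Fl_P(g)$.
\end{proof}

Thus $W(P)$ also controls every modification that only adds transitions. For example, $H((P+K)/2)\le2W(P)$ for any $\pi$-stationary $K$, including a Gibbs kernel.

\section{Blocks of size two}\label{sec:pairs}

The partitions constructed so far may have large blocks, on which conditional sampling is expensive. We now show that, for sparse chains with a nearly uniform target, the effect already occurs when $G$ averages over the orbits of an involution.

Fix $\delta\in(0,1]$. Let $\Gamma$ be the graph on $\X$ in which distinct states $x,y$ are adjacent when $\max\{P(x,y),P(y,x)\}\ge\delta$. In this section we assume that
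\begin{equation}\label{eq:sparse}
\min\pi\ge\delta\max\pi,
\qquad
\text{every component of $\Gamma$ has at least three states.}
\end{equation}
Transitions of smaller probability are allowed. For example, \eqref{eq:sparse} holds for simple or lazy simple random walk on a connected Eulerian digraph with at least three vertices, with $\delta$ depending only on the maximum degree. The symbols $c_\delta$ and $C_\delta$ denote positive constants that depend only on $\delta$ and may change between occurrences.

\begin{theorem}[Averaging over pairs]\label{thm:pairs}
Assume \eqref{eq:sparse}. For every $f\in\ell_0^2(\pi)$, there is a partition $\cO'$ into blocks of size at most two with
\[
v_{\cO'}(f)\ge c_\delta\,v(f,S).
\]
There is also a partition into blocks of size at most two whose Gibbs kernel $G'$ satisfies
\[
\min\bigl\{t_F(G'PG'),\ \tmix(G'PG')\bigr\}\ge c_\delta/\gamma.
\]
\end{theorem}

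We first divide $\X$ into small connected cells. Write $p:=\min\pi$. By stationarity and \eqref{eq:sparse}, the degrees of $\Gamma$ are at most $\delta^{-1}+\delta^{-2}$. Choose a maximal set of centers at mutual $\Gamma$-distance at least $5$. Assign each state to its nearest center, breaking ties by a fixed ordering of the centers. A shortest path from a state to its center stays in its cell, so the cells are connected. Each cell contains the ball of radius $2$ about its center and lies in the ball of radius $4$. It therefore has between $3$ and $C_\delta$ states.

Let $G_0$ be the Gibbs kernel of the cells. Each edge $\{x,y\}$ of $\Gamma$ contributes at least $\frac12\delta p\,(h(x)-h(y))^2$ to $\cE(h)$. Summing increments along paths inside the cells gives
\begin{equation}\label{eq:cells}
\norm{h-G_0h}^2\le C_\delta\,\cE(h)\qquad\text{for every }h.
\end{equation}
We also note that, by \eqref{eq:jensen}, every Gibbs kernel satisfies
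\begin{equation}\label{eq:energy-G}
\cE(Gh)\le2\cE(h)+4\norm{h-Gh}^2.
\end{equation}

\begin{lemma}[Replacing blocks by pairs]\label{lem:pairs}
Let $\cO$ be a partition whose blocks are unions of cells, with Gibbs kernel $G$. It has a refinement $\cO'$ into blocks of size at most two such that
\[
\norm{h-Gh}^2\le C_\delta\,\cE(h)\qquad\text{for all }h\in V_{\cO'}.
\]
\end{lemma}

\begin{proof}
There is a universal $\gamma_0>0$ such that, for every $n\ge1$, some graph on $n$ vertices with degrees at most $3$ satisfies
\begin{equation}\label{eq:expander}
\sum_{\{i,j\}\text{ an edge}}(z_i-z_j)^2\ge\gamma_0\min_{a\in\R}\sum_i(z_i-a)^2
\qquad\text{for all }z\in\R^n.
\end{equation}
For large even $n$ one may take a random cubic graph, by \citet{Bollobas1988} and Cheeger's inequality. One edge is subdivided for large odd $n$, and a path serves for small $n$.

Place such a graph on the cells of each block of $\cO$. For every edge, choose one previously unused state from each of its two cells, and make these two states a block of $\cO'$. This is possible because each cell has at least three states. All other states are singletons.

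Let $h\in V_{\cO'}$, and let $z_i$ be the value of $G_0h$ on cell $i$. If $x$ in cell $i$ is paired with $y$ in cell $j$, then $h(x)=h(y)$, so
\[
(z_i-z_j)^2\le2\bigl(h(x)-z_i\bigr)^2+2\bigl(h(y)-z_j\bigr)^2.
\]
The sum of the right sides over all pairs is at most $2p^{-1}\norm{h-G_0h}^2$. Each cell has mass at most $C_\delta p$, and $Gh$ is the element of $V_{\cO}$ closest to $G_0h$. Applying \eqref{eq:expander} in every block therefore gives
\[
\norm{G_0h-Gh}^2\le C_\delta\norm{h-G_0h}^2.
\]
The lemma follows from \eqref{eq:cells}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Assume $f\ne0$, and write $\nu:=v(f,S)$. By \eqref{eq:jensen} applied to $(I-P)^{-1}f$, we have $v(f,P)\ge\norm f^2/2$. The singleton partition thus suffices when $\nu/\norm f^2$ is bounded in terms of $\delta$. We may assume that this ratio is larger than a suitable constant depending on $\delta$.

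Put $g:=(I-S)^{-1}f$ and $g_0:=G_0g$. Since $\cE(g)=\inner fg=\nu$, the bounds \eqref{eq:cells} and \eqref{eq:energy-G} give
\[
\inner{f}{g_0}\ge\nu-\norm f\sqrt{C_\delta\nu}\ge\nu/2,
\qquad \cE(g_0)\le C_\delta\nu.
\]
In particular, $g_0$ is nonconstant. Apply Proposition~\ref{prop:monotone}(a) to $g_0$ and $f$, obtaining a function $u$ and a partition $\cO$ with Gibbs kernel $G$. The blocks are unions of cells, because $u$ is a function of $g_0$. By \eqref{eq:monotone},
\[
\nu/2\le2\cE(g_0,u)\le C_\delta\sqrt{\nu\,\cE(u)}.
\]
Together with \eqref{eq:variance-energy} and Theorem~\ref{thm:variance}, this gives
\begin{equation}\label{eq:u-energy}
c_\delta\nu\le\cE(u)=\inner fu\le\nu.
\end{equation}

Let $\cO'$ be the refinement from Lemma~\ref{lem:pairs}, and let $u'\in V_{\cO'}$ satisfy \eqref{eq:galerkin} for $\cO'$. Since $u\in V_{\cO'}$, we have $\cB(u,u')=\inner fu$. Since $Gu'\in V_{\cO}$, we have $\cB(Gu',u)=\inner{Gu'}{f}$. Therefore
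\begin{equation}\label{eq:three-terms}
\inner fu=\cB(u,u'-Gu')+2\cE(u,Gu')-\inner{Gu'}{f}.
\end{equation}
Lemma~\ref{lem:pairs} and \eqref{eq:energy-G} bound both $\norm{u'-Gu'}^2$ and $\cE(Gu')$ by $C_\delta\cE(u')$. It follows that each term on the right of \eqref{eq:three-terms} has absolute value at most $C_\delta\sqrt{\nu\,\cE(u')}$. For the first term, use $\norm{(I-P^*)u}^2\le2\cE(u)\le2\nu$. For the second, use the Cauchy--Schwarz inequality for $\cE$. For the third, use \eqref{eq:dual-norm}. Comparison with \eqref{eq:u-energy} yields
\[
v_{\cO'}(f)=\cE(u')\ge c_\delta\nu.
\]

For the second assertion, take $f$ to be a unit eigenfunction of $I-S$ with eigenvalue $\gamma$, and put $K:=G'PG'$ for the partition just obtained. Then $v(f,K)\ge c_\delta/\gamma$ by \eqref{eq:variance-energy}. If $K^t-\Pi$ has operator norm at most $1/2$ on $\ell^2(\pi)$, then summing $(I-K)^{-1}=\sum_{s\ge0}K^s$ on $\ell_0^2(\pi)$ gives $v(f,K)\le2t$. The norm condition holds at $t=t_F(K)$ when this time is finite. It also holds at $t=4\tmix(K)$ when that time is finite. Indeed, the total variation distance is then at most $1/16$ \citep[Section~4.5]{LevinPeres2017}. So $K^t-\Pi$ has norm at most $1/8$ on $\ell^\infty$ and at most $2$ on $\ell^1(\pi)$, and interpolation gives norm at most $1/2$ on $\ell^2(\pi)$. Both mixing times are therefore at least $c_\delta/\gamma$.
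\end{proof}

\section{A sharp example}\label{sec:example}

The winning streak chain \citep{LevinPeres2017} shows the limits of the comparisons above. For $0<\varepsilon<1$ and $\X=\{0,\ldots,n\}$ with $n\ge1$, set
\[
P(i,0):=\varepsilon,\qquad P(i,\min\{i+1,n\}):=1-\varepsilon.
\]
Its stationary distribution is $\pi(i)=\varepsilon(1-\varepsilon)^i$ for $i<n$, and $\pi(n)=(1-\varepsilon)^n$.

\begin{prop}[The factor two is optimal]\label{prop:sharp}
For every $\kappa<2$, there are $\varepsilon$ and $n$ such that every partition with at least two blocks satisfies $\gap(\oP)>\kappa\gamma$.
\end{prop}

\begin{proof}
Every projection chain has the form $\varepsilon J+(1-\varepsilon)K$, where $K$ is stochastic and $J$ moves to the block of $0$. A left eigenvector for an eigenvalue $\lambda\ne1$ has sum zero, so $J$ annihilates it. Hence $|\lambda|\le1-\varepsilon$, and $\gap(\oP)\ge\varepsilon$.

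Put $r:=\sqrt{1-\varepsilon}$ and $h(i):=r^{-i}$. Then $\norm h^2=\varepsilon n+1$, while $\pi(h)$ stays bounded as $n\to\infty$. Using $(h(i)-h(0))^2\le h(i)^2$, we find
\[
\cE(h)\le\tfrac12\bigl[(1-r)^2+\varepsilon\bigr]\norm h^2=(1-r)\norm h^2.
\]
Thus $\limsup_{n\to\infty}\gamma\le1-r$. Finally, $\varepsilon/(1-r)=1+r$, which tends to $2$ as $\varepsilon\downarrow0$.
\end{proof}

The same chain shows that $W$, unlike the worst spectral gap, is not determined up to constants by the Dirichlet form. Take $\varepsilon=1/2$, so that $\pi(0)=1/2$. An admissible $g$ either vanishes at $0$ or is supported on $\{0\}$. In both cases, each state of its support leaves the support in one step with probability at least $1/2$. Formula~\eqref{eq:flux} at $s=0$ gives $\Fl_P(g)\ge\pi(g)/2$, so $W(P)\le2$. By Corollary~\ref{cor:comparison}, $W(S)\le4$. On the other hand, the time reversal $P^*$ can descend by only one state per step, so
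\[
W(P^*)\ge H(P^*)\ge n.
\]
The kernels $P$ and $P^*$ have the same reversibilization. Hence the first inequality of Corollary~\ref{cor:comparison} cannot be reversed up to a constant.

\end{document}
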